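# Backdoors into Mixed Syntactic and Structural Classes of SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaspers, Misra, Ordyniak, Szeider, and Živný introduced strong backdoor sets whose assignments may lead to different tractable classes. They asked about classes defined by structural restrictions such as bounded treewidth. We show that SAT is fixed-parameter tractable in $k+t$ on formulas with a set of $k$ variables such that every assignment of these variables leaves either a q-Horn formula or a formula of incidence treewidth at most $t$. The q-Horn formulas include all Horn, anti-Horn, renamable Horn, and 2CNF formulas. The algorithm is deterministic, allows clauses of any length, and is not given the backdoor set. It does not find one either: unless FPT = W[1], a smallest such set cannot even be approximated in fixed-parameter time. The result extends to backdoor sets of unbounded size whose torso has treewidth at most $k$.

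## 1 Introduction

A strong backdoor set of a CNF formula is a set of variables such that every assignment of them leaves a formula in a tractable *base class* [29]. Given such a set of size $k$, satisfiability reduces to $2^k$ easy instances. The central question is whether SAT remains fixed-parameter tractable (FPT) in $k$ when the set is not given.

Two kinds of base classes have been studied, with different methods. *Syntactic* classes, such as Horn and 2CNF, restrict the signs and lengths of clauses [23]. *Structural* classes, such as the class $\mathcal W_t$ of formulas of incidence treewidth at most $t$, restrict how the clauses overlap [16].

Gaspers, Misra, Ordyniak, Szeider, and Živný [13] observed that different assignments of a backdoor set may use different base classes. They classified the complexity of detecting such *heterogeneous* backdoor sets for unions of Schaefer classes. They closed by proposing two directions: to admit structural classes into the union, and to measure a backdoor set by its structure instead of its size. We settle the fixed-parameter tractability of SAT in both directions, with incidence treewidth as the structural class and torso treewidth as the measure.

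**Mixed Base Classes.** Let $F_n$ consist of the clause $\{x,a_1,\dots,a_n\}$ and, for $1\le i\le n$, the clauses
$$\{x,a_i,b_i,c_i\},\qquad \{x,\neg a_i,\neg b_i,\neg c_i\},\qquad \{\neg x,\neg y_1,\dots,\neg y_n,\neg d_i\}.$$
Setting $x=0$ leaves a formula of incidence treewidth 2, and setting $x=1$ leaves a Horn formula. So $\{x\}$ is a strong backdoor set into $\mathrm{HORN}\cup\mathcal W_2$. In contrast, every strong backdoor set into q-Horn alone, or into $\mathcal W_t$ alone for a fixed $t$, has size and torso treewidth $\Omega(n)$ (Section 7).

Algorithms for the two constituent classes do not combine in an evident way. The algorithm for $\mathcal W_t$ in [16] relies on a large wall being destroyed by *every* assignment of the backdoor set. In the mixed setting a single assignment may destroy it, as for weak backdoor sets, whose detection is W[2]-hard even for forests [14].

**Backdoors of Small Size.** Let $\mathcal H_t=\mathrm{QHORN}\cup\mathcal W_t$. Our main result (Theorem 3) is that SAT is FPT in $k+t$ on formulas with a strong $\mathcal H_t$-backdoor set of size at most $k$. This covers every union of $\mathcal W_t$ with Horn, anti-Horn, 2CNF, renamable Horn, and q-Horn. We know of no earlier result of this kind even for $\mathrm{HORN}\cup\mathcal W_1$.

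The result rests on a general composition theorem (Theorem 1). Let $\mathcal C$ be closed under assignments, and suppose that, after unit propagation, unsatisfiability in $\mathcal C$ is witnessed by clauses of bounded length. If unsatisfiable formulas with small strong $\mathcal C$-backdoor sets can be refuted in FPT time, then the same holds for $\mathcal C\cup\mathcal W_t$.

Our algorithms are *permissive* in the sense of [15, 22]: they decide satisfiability without producing a backdoor set. This is necessary. Detecting strong $\mathcal H_t$-backdoor sets is W[2]-hard, and it has no FPT approximation unless FPT = W[1] (Theorem 5).

**Backdoors of Small Width.** Theorem 4 replaces the size of the backdoor set by the treewidth of its torso. Each component outside the backdoor set may then use its own base class, depending on the assignment of its neighbours.

**Related Work.** SAT was known to be FPT in each of the following parameters:

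- strong backdoor size into Horn or 2CNF [23], and into their union [13];
- deletion backdoor size into renamable Horn [25] and q-Horn [17, 24];
- strong backdoor size into $\mathcal W_t$ [16];
- backdoor treewidth into Horn, anti-Horn, or 2CNF [12].

The parameter of Theorem 4 is bounded whenever one of these is. We make no such claim for backdoor depth [10, 21].

Recently, Bilyk et al. [1] showed that exact detection of strong $\mathcal W_t$-backdoor sets is FPT for $t=1$ and W[1]-hard for $t\ge2$. Weak $\mathcal W_t$-backdoor sets can be found in FPT time when the input excludes a fixed biclique [20] or signed semi-ladder [9]. We need no such restriction on the input.

Several of our tools are borrowed. The reweighting scheme follows Clarkson [7] and Brönnimann and Goodrich [5]. Disjoint grids with common neighbours appear in [16]. Section 4 builds on the idea of linear autarkies [19]. Small separators were used for backdoor treewidth in [12].

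## 2 Preliminaries

**SAT.** A clause is a set of literals with no complementary pair, and a formula $F$ is a set of clauses. Its size is $|F|=\sum_{C\in F}(1+|C|)$. For a partial assignment $\alpha$, the formula $F[\alpha]$ is obtained by deleting satisfied clauses and false literals. A *model* is a total satisfying assignment.

The *incidence graph* of $F$ joins each clause to its variables, and $\mathrm{tw}(F)$ denotes its treewidth. The *primal graph* joins variables that share a clause.

**Base Classes.** Let $\mathcal W_t=\{F:\mathrm{tw}(F)\le t\}$. Throughout, $t\ge1$.

For a real vector $z$ indexed by variables, put $z(x)=z_x$ and $z(\neg x)=-z_x$. For a set $S$ of literals, put $z(S)=\sum_{l\in S}z(l)$. A formula is *q-Horn* [3] if it has a *certificate*, that is, a vector $\rho$ with entries in $\{-1,0,1\}$ such that
$$\sum_{l\in C}(1-\rho(l))\le2\quad\text{for every clause }C.$$
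Then $\rho(S)\ge|S|-2$ for every $S\subseteq C$, and at most one literal of $C$ has value $-1$. The constant vectors $-1$, $1$, and $0$ certify Horn, anti-Horn, and 2CNF formulas. Vectors without zeros certify renamable Horn formulas. The class QHORN is recognizable in polynomial time [4].

Both QHORN and $\mathcal W_t$ are closed under assignments, subformulas, variable-disjoint unions, and adding the empty clause.

For $h\ge2$, a class $\mathcal C$ is *$h$-local* if the following holds. Whenever $F\in\mathcal C$ is unsatisfiable and has no clause with fewer than two literals, the clauses of $F$ with at most $h$ literals are already unsatisfiable.

**Lemma 1.** *QHORN is 2-local.*

*Proof.* Let $F$ have a certificate $\rho$ and no clause with fewer than two literals. Suppose that $\sigma$ satisfies its binary clauses. Make the literals of value $1$ true, and follow $\sigma$ on the variables of value $0$. Every clause either contains a literal of value $1$, or is binary with two literals of value $0$. So $F$ is satisfied. ∎

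**Backdoors.** A set $B$ of variables is a *strong $\mathcal C$-backdoor set* of $F$ if $F[\tau]\in\mathcal C$ for all $\tau:B\to\{0,1\}$. If $\mathcal C$ is closed under assignments, then $B\setminus\mathrm{dom}(\alpha)$ is a strong $\mathcal C$-backdoor set of $F[\alpha]$ for every $\alpha$.

A *refuter* for $\mathcal C$ is a deterministic algorithm that, given $F$ and $k$, either *refutes* $F$ or gives up. It must meet three conditions:

- It runs in time $f(k)|F|^{O(1)}$ for a computable $f$.
- It never refutes a satisfiable formula (*soundness*).
- It refutes every unsatisfiable formula with a strong $\mathcal C$-backdoor set of size at most $k$ (*completeness*).

**Lemma 2.** *Let $\mathcal F$ be a set of formulas closed under assignments. Suppose that a sound algorithm refutes all unsatisfiable members of $\mathcal F$. Then, with $|F|+1$ calls to it, we can decide whether $F$ is satisfiable or correctly report that $F\notin\mathcal F$.*

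*Proof.* If $F$ is refuted, it is unsatisfiable. Otherwise assign the variables one at a time: set $x=1$ if the current formula with $x=0$ is refuted, and $x=0$ if not. If $F\in\mathcal F$, then $F$ is satisfiable and each step preserves satisfiability. So either the final assignment is a model, or $F\notin\mathcal F$. ∎

**Parameterized Complexity.** We use the standard notions of [11]. Since $(\ln N)^k\le k!\,N$, a recursion of depth $k$ with $g(k)\log^{O(1)}N$ calls per step makes only FPT many calls.

We need the following facts on treewidth.

- **(T1)** Membership in $\mathcal W_t$, and satisfiability for its members, are FPT in $t$ [2, 28].
- **(T2)** There is a computable function $w$ with the following property. Given a graph and $r$, one can find in time FPT in $r$ either a tree decomposition of width at most $w(r)$ or a model of the $r\times r$ grid as a minor [2, 26, 27].

## 3 Adding Bounded Treewidth to a Base Class

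**Theorem 1.** *Fix $h\ge2$, and let $\mathcal C$ be an $h$-local class that is closed under assignments and has a refuter. Then $\mathcal C\cup\mathcal W_t$ has a refuter that takes $t$ as part of its input and runs in time $f(k,t)|F|^{O(1)}$ for a computable $f$.*

The algorithm keeps weights on the variables. In each round it either refutes $F$ or corrects the weights, usually by doubling a set of small weight that meets the unknown backdoor set $B$. Only logarithmically many corrections are possible.

To find such a set, we split the clauses by weight. The light clauses either contain an obstruction of small weight or have bounded treewidth. All but a few heavy clauses contain a variable of $B$. The main point is that the models of the light clauses can be covered by a few sets with a product structure. Locality then forces each of these sets to fix almost all of the weight of some heavy clause.

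Let $k\ge1$ and $V=\mathrm{var}(F)$. We use the constants
$$p=t+1,\quad \delta=\frac1{2k},\quad \varepsilon=\frac{\delta}{2p},\quad \ell=\frac{4p}{\varepsilon},\quad m=4^k\ell,\quad w=w(\ell(t+2)),$$
$$\eta=\min\left\{\frac1{(k+1)\ell2^\ell},\ \frac{\delta}{(m+1)(k+h)}\right\}.$$
In Lemmas 3 to 6, $\nu$ is a probability distribution on $V$ with $\nu(x)\le\eta$ for all $x$. We call $\nu(X)$ the *weight* of $X$.

### 3.1 Light and Heavy Clauses

A clause $C$ is *light* if $\nu(\mathrm{var}(C))\le\varepsilon$, and *heavy* otherwise. Let $L$ be the set of light clauses of $F$.

**Lemma 3.** *Among any $\ell$ subsets of $V$, each of weight more than $\varepsilon$, there are $2p$ that have at least $2p+k$ variables in common.*

*Proof.* The weights of the sets sum to more than $4p$. The variables that lie in fewer than $2p$ sets contribute at most $2p$ to this sum. Hence the other variables have total weight more than $2p/\ell$.

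There are at most $2^\ell$ choices of $2p$ sets. For one of them the intersection has weight more than $2p/(\ell2^\ell)\ge2p(k+1)\eta$. This intersection has at least $2p+k$ elements. ∎

**Lemma 4.** *In time FPT in $k+t$ we can find either a tree decomposition of the incidence graph of $L$ of width at most $w$, or a subformula $H\subseteq L$ with $\mathrm{tw}(H)>t$ and $\nu(\mathrm{var}(H))\le\delta$.*

*Proof.* Apply (T2), and suppose that it returns a grid minor. From it we obtain disjoint connected vertex sets $U_1,\dots,U_\ell$, each inducing a subgraph of treewidth more than $t$. If for some $i$ the clauses in $U_i$ together contain variables of weight at most $\delta$, return these clauses.

Otherwise, grow a connected set $R_i\subseteq U_i$ one vertex at a time. Let $N_i$ be the set of variables occurring in the clauses of $R_i$, and stop as soon as $\nu(N_i)>\varepsilon$. All these clauses are light, so $\nu(N_i)\le2\varepsilon$.

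By Lemma 3, some $2p$ of the sets $N_i$ have $2p$ variables in common. Split their indices into two groups of size $p$. The sets $R_i$ are disjoint, so for one group $J$ at least $p$ of the common variables lie outside $\bigcup_{i\in J}R_i$.

Let $H$ consist of the clauses in $\bigcup_{i\in J}R_i$. Contracting each $R_i$ with $i\in J$ exhibits a $K_{p,p}$ minor in the incidence graph of $H$. Thus $\mathrm{tw}(H)\ge p>t$, while $\nu(\mathrm{var}(H))\le2p\varepsilon=\delta$. ∎

Let $B$ be a set of at most $k$ variables. An assignment $\tau$ of $B$ is *thin* if $F[\tau]\in\mathcal W_t$. A clause of $F$ is *exposed* if some thin assignment does not satisfy it.

**Lemma 5.** *At most $m$ heavy clauses are exposed.*

*Proof.* Suppose that a thin assignment $\tau$ leaves more than $2^k\ell$ heavy clauses unsatisfied. Each clause of $F[\tau]$ arises from at most $2^k$ clauses of $F$. So $\ell$ of these heavy clauses remain distinct in $F[\tau]$.

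By Lemma 3, some $2p$ of them share $2p$ variables outside $B$. Then the incidence graph of $F[\tau]$ contains $K_{2p,2p}$, a contradiction. Summing over the at most $2^k$ thin assignments gives the bound. ∎

### 3.2 Covering the Models by Boxes

Given a partition of $V$ into *parts*, a *box* is a nonempty set $M\subseteq\{0,1\}^V$ that is the product of its projections onto the parts. For any nonempty $M\subseteq\{0,1\}^V$, let $\alpha_M$ be the partial assignment that gives each variable that is constant on $M$ its constant value.

**Lemma 6.** *Let $G\subseteq F$ have $\mathrm{tw}(G)\le w+m$. There are a partition of $V$ into parts of weight at most $\eta$, and a list of boxes whose union is the set of models of $G$ over $V$. The length of the list is bounded by a computable function of $k$ and $t$. In FPT time we can compute $\alpha_M$ and one member of $M$ for every box $M$ in the list.*

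*Proof.* Add the variables of $V\setminus\mathrm{var}(G)$ to the incidence graph as isolated vertices, and take a rooted tree decomposition of width at most $w+m$.

We build a separator $S$. While the remaining variables weigh more than $\eta$, choose a lowest node whose subtree contains remaining variables of weight more than $\eta$. Add its bag to $S$ and discard those variables. In the end $|S|\le(w+m+1)/\eta$, and every component of the incidence graph minus $S$ has weight at most $\eta$.

Start from the variable sets of these components and the singletons of the variables in $S$. Merge two sets whenever their union weighs at most $\eta$. At most one resulting part weighs at most $\eta/2$, so there are at most $2/\eta+1$ parts.

A *state* consists of an assignment $\gamma$ of the variables in $S$ and, for each clause $C\in S$, a part $P(C)$. The number of states is bounded in terms of $k$ and $t$. For a state, form $G'$ from $G$ as follows. Replace each clause $C\in S$ by its literals over $P(C)$, and add unit clauses that enforce $\gamma$.

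Every model of $G'$ is a model of $G$, and every model of $G$ is a model of $G'$ for some state. Each clause of $G'[\gamma]$ lies within one part. Hence the models of $G'$, if there are any, form a box $M$. Finally $\mathrm{tw}(G')\le w+m+1$, so (T1) computes $\alpha_M$ and a member of $M$. ∎

### 3.3 The Algorithm

*Proof of Theorem 1.* We define a recursive algorithm $\mathcal R(F,k)$. It first runs the refuter for $\mathcal C$ on $(F,k)$, and decides $F$ directly if $F\in\mathcal W_t$. If this settles nothing and $k=0$, it gives up.

Otherwise it assigns an integer weight, initially $1$, to each of the $n$ variables. Let $\nu$ always denote the current weights divided by their sum; if the sum is $0$, the algorithm gives up. It performs $\lceil(\log_2n)/\eta\rceil+1$ rounds and then gives up. Each round consists of the first applicable step below.

1. *Some variable $x$ has $\nu(x)>\eta$.* Call $\mathcal R(F[x=0],k-1)$ and $\mathcal R(F[x=1],k-1)$. If both calls refute, refute $F$. Otherwise set the weight of $x$ to $0$.

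2. *Lemma 4 returns a subformula $H$.* Double the weights on $Z=\mathrm{var}(H)$.

3. *Otherwise,* put $G_0=L$ and do the following for $j=0,\dots,m$.

   Apply Lemma 6 to $G_j$, and call $\mathcal R(F[\alpha_M],k-1)$ for every box $M$. If all these calls refute, or there is no box, refute $F$. Otherwise fix a box $M$ whose call gave up.

   - (a) If some $C\in F\setminus G_j$ has $\nu(\mathrm{var}(C)\setminus\mathrm{dom}(\alpha_M))\le(k+h)\eta$, put $C_j=C$ and $Z_j=\mathrm{var}(C)\setminus\mathrm{dom}(\alpha_M)$.
   - (b) If not, take $\sigma\in M$. If $\sigma$ satisfies $F$, give up. Otherwise let $C_j$ be a clause that $\sigma$ falsifies, and put $Z_j=\emptyset$.

   Put $G_{j+1}=G_j\cup\{C_j\}$. After the loop, double the weights on $Z=Z_0\cup\dots\cup Z_m$.

Lemma 6 applies in Step 3 because $\mathrm{tw}(G_j)\le w+j$. In Steps 2 and 3 we have $\nu(Z)\le\delta$.

*Soundness and running time.* A round refutes $F$ only after refuting $F[\alpha]$ for a family of assignments $\alpha$ such that every model of $F$ extends one of them. So $\mathcal R$ is sound, by induction on $k$. Each call does FPT work and makes at most $g(k,t)\log|F|$ recursive calls, for a computable $g$. The recursion has depth $k$, which gives the stated running time.

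*Completeness.* We use induction on $k$. Let $F$ be unsatisfiable, and let $B\subseteq V$ be a strong $(\mathcal C\cup\mathcal W_t)$-backdoor set with $|B|\le k$. If $B$ is empty or has no thin assignment, the initial tests refute $F$. So assume that $B$ is nonempty and has a thin assignment. By the induction hypothesis,
$$\text{if }\mathcal R(F[\alpha],k-1)\text{ gives up, then }\mathrm{dom}(\alpha)\cap B=\emptyset.\tag{1}$$
In particular, Step 1 never sets the weight of a variable of $B$ to $0$.

*Claim 1. In Step 3(b), the restriction $\tau$ of $\sigma$ to $B$ is thin. Hence $C_j$ is exposed.*

Suppose that $\tau$ is not thin, so that $F[\tau]\in\mathcal C$. Let $M'$ be the set of members of $M$ that extend $\tau$, and put $\beta=\alpha_{M'}$. Then $\beta$ extends both $\tau$ and $\alpha_M$.

Since $M$ is a box, $M'$ and $M$ have the same projection onto every part that is disjoint from $B$. At most $k$ parts meet $B$, so
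$$\nu(\mathrm{dom}(\beta)\setminus\mathrm{dom}(\alpha_M))\le k\eta.$$

The members of $M'$ are models of $G_j$ that extend $\beta$. Thus $G_j[\beta]$ is satisfiable. It has no unit clause, because the variable of such a clause would be constant on $M'$.

On the other hand, $F[\beta]$ is unsatisfiable and belongs to $\mathcal C$. By $h$-locality, $F[\beta]$ has a clause with at most $h$ literals that is not in $G_j[\beta]$. This clause arises from some $C\in F\setminus G_j$, and
$$\nu(\mathrm{var}(C)\setminus\mathrm{dom}(\alpha_M))\le k\eta+h\eta.$$
So case (a) would have applied. This proves Claim 1.

*Claim 2. Every set $Z$ whose weights are doubled meets $B$.*

In Step 2, if $Z$ missed $B$, then $H$ would be a subformula of $F[\tau]$ for a thin $\tau$. This is impossible, since $\mathrm{tw}(H)>t$.

In Step 3, the clauses $C_0,\dots,C_m$ are distinct and heavy. By Lemma 5, some $C_j$ is not exposed, and by Claim 1 it was chosen in case (a). A thin assignment exists and satisfies $C_j$, so $C_j$ contains a variable of $B$. By (1), this variable lies outside $\mathrm{dom}(\alpha_M)$, and hence in $Z_j$. This proves Claim 2.

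Now suppose that $r_0$ rounds of Step 1 and $r_1$ doubling rounds pass without a refutation. By Claim 2, some variable of $B$ has weight at least $2^{r_1/k}$. The total weight is at most $n(1-\eta)^{r_0}(1+\delta)^{r_1}$. Taking logarithms gives
$$\eta r_0+\left(\ln2-\tfrac12\right)\frac{r_1}{k}\le\ln n.$$
Since $\ln2-\frac12>\frac16$ and $\eta\le\frac1{6k}$, we get $r_0+r_1\le(\ln n)/\eta$. Therefore one of the rounds refutes $F$. ∎

## 4 Backdoors into q-Horn

To apply Theorem 1 we need a refuter for QHORN. Backdoor detection cannot supply one, since it is W[2]-hard for this class [17].

**Theorem 2.** *QHORN has a refuter with running time $k^{O(k)}|F|^{O(1)}$.*

The idea is to improve a random assignment by linear programming. If $F$ is unsatisfiable, the improvement must stop. The dual solution at that point confines a backdoor variable to a few chains of implications, on which we use binary search.

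The *implication digraph* of $F$ has the literals as vertices. Each binary clause $\{a,b\}$ contributes the arcs $\neg a\to b$ and $\neg b\to a$. We call $F$ *reduced* if it has no clause with fewer than two literals, the digraph is acyclic, and no literal is reachable from its negation. A *chain* is a sequence of distinct literals, each reachable from the previous one.

**Lemma 7.** *In polynomial time we can either refute $F$ or compute an equisatisfiable reduced formula. This formula is no larger than $F$, and neither is its smallest strong QHORN-backdoor set.*

*Proof.* Apply the first applicable rule until none applies.

- If $F$ contains the empty clause, refute it.
- If $\{l\}\in F$, or $l$ is reachable from $\neg l$, set $l$ to true.
- If a strong component $K$ has at least two literals, choose $l_0\in K$. Replace every $l\in K$ by $l_0$ and every $\neg l$ by $\neg l_0$, and delete tautologies.

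The last two rules preserve satisfiability and remove a variable. It remains to check that the third rule, which turns $F$ into $F'$, does not enlarge a backdoor set $B$.

If $B$ meets $\mathrm{var}(K)$, put $B'=(B\setminus\mathrm{var}(K))\cup\{\mathrm{var}(l_0)\}$. For every assignment $\tau'$ of $B'$ we have $F'[\tau']=F[\tau]$ for an assignment $\tau$ of $B\cup\mathrm{var}(K)$. So $B'$ is a backdoor set of $F'$.

Otherwise, for every assignment $\tau$ of $B$, the binary clauses within $\mathrm{var}(K)$ belong to $F[\tau]$. A certificate of $F[\tau]$ is nondecreasing along their arcs, so it is constant on $K$. It is then also a certificate of $F'[\tau]$. ∎

**Lemma 8.** *Given a reduced formula $F$ and $k\ge1$, we can compute $O(k\log^2|F|)$ chains in polynomial time with the following property. If $F$ is unsatisfiable, then every strong QHORN-backdoor set of size at most $k$ contains a variable of one of the chains.*

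*Proof.* Let $N=|F|$ and $\lambda=\lceil\log_2N\rceil$. A clause is *long* if it has at least three literals. We assume that $F$ is unsatisfiable. If one of the bounds derived from this assumption fails during the computation, we stop and return no chains.

*A potential.* For real $u$ define
$$\psi(u)=\max_{j\in\mathbb Z_{\ge0}}2^{-j}(u+j+1).$$
The maximum is attained at $j=\max\{0,\lceil-u\rceil\}$. Let $s(u)=2^{-j}$ for this $j$. Then $\psi$ is convex, and $s(u)$ is a subgradient at $u$. We have
$$0<s(u)\le\min\{1,\,2^u,\,\psi(u)\},\qquad \psi(u)\ge u+1.$$
For $u\ge0$ we have $s(u)=1$ and $\psi(u)=u+1$. For $u\le0$ we have $\psi(u)\le\min\{1,2s(u)\}$.

For a vector $z$ and a clause $C$, put $a_C(z)=\sum_{l\in C}\psi(z(l))$. For long $C$, let $T_C$ consist of three literals of $C$ with the largest values under $z$, and put
$$\Phi_C(z)=a_C(z)+2z(T_C).$$
Let $\mu(z)$ be the minimum of $\Phi_C(z)$ over the long clauses. Call $z$ *admissible* if $z(D)\ge2\lambda$ for all binary clauses $D$.

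We claim that every admissible $z$ satisfies
$$\mu(z)\le6\lambda.\tag{2}$$
To see this, assign the variables independently at random, making each literal $l$ with $z(l)\le0$ true with probability $\psi(z(l))/2$.

A literal of value $u$ is then false with probability at most $2^{-\psi(u)/2}$. For $u\le0$ this follows from $1-v\le2^{-v}$ for $v\ge0$. For $u>0$ the probability is $\psi(-u)/2\le2^{-\lceil u\rceil}\le2^{-(u+1)/2}$.

So a clause $C$ is false with probability at most $2^{-a_C(z)/2}$. Since $F$ is unsatisfiable, some $C$ has $a_C(z)\le2\lambda$. A binary clause $D$ has $a_D(z)\ge z(D)+2>2\lambda$, so $C$ is long. As $z(T_C)\le a_C(z)$, inequality (2) follows.

For a long clause $C$, let $g_C(l)=s(z(l))+2$ if $l\in T_C$, let $g_C(l)=s(z(l))$ if $l\in C\setminus T_C$, and let $g_C(l)=0$ otherwise. For a vector $d$, write $g_C(d)=\sum_lg_C(l)d(l)$. By convexity,
$$\Phi_C(z+d)\ge\Phi_C(z)+g_C(d).$$
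Always $\sum_lg_C(l)\le N+6$.

Call $C$ *active* if $\Phi_C(z)\le\mu(z)+1$. For admissible $z$ and active $C$, we claim that
$$\sum_lg_C(l)\le\Gamma:=19\lambda.\tag{3}$$
If the third largest value in $C$ is at most $-\lambda$, then $\sum_{l\in C}s(z(l))\le2+N2^{-\lambda}\le3$. Otherwise $z(T_C)>-3\lambda$, and (2) gives $\sum_{l\in C}s(z(l))\le a_C(z)\le12\lambda+1$. Adding $6$ proves (3) in both cases.

*Improving the potential.* Number the literals by a topological order $\pi$ of the implication digraph. Start with $z(l)=\lambda(\pi(l)-\pi(\neg l))$. This vector is admissible, and $\mu(z)\ge-12N\lambda$.

Solve the linear program
$$\max\ \theta\quad\text{subject to}\quad d\in[-1,1]^{\mathrm{var}(F)},\quad d(D)\ge0\ \ (D\text{ binary}),\quad g_C(d)\ge\theta\ \ (C\text{ active}).$$
If the optimum is at least $1/2$, replace $z$ by $z+d/(2N+12)$ and repeat.

The new vector is admissible. Each active clause gains at least $1/(4N+24)$, and each other long clause loses at most $1/2$. So $\mu$ grows by at least $1/(4N+24)$. By (2), the optimum falls below $1/2$ within $O(N^2\lambda)$ steps.

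The entries of $z$ stay polynomially bounded. The coefficients $g_C(l)$ therefore have polynomial bit length, regardless of the denominators in $z$, and the computation takes polynomial time.

*The dual solution.* Fix the final $z$. By duality we obtain a probability distribution $(\xi_C)$ on the active clauses and numbers $y_D\ge0$ on the binary clauses with the following property. Define
$$\omega(l)=\sum_C\xi_Cg_C(l),\qquad \mathrm{load}(l)=\omega(l)+\sum_{D\ni l}y_D,\qquad r_x=\mathrm{load}(x)-\mathrm{load}(\neg x).$$
Then $\sum_x|r_x|<1/2$. By (3), also $\sum_l\omega(l)\le\Gamma$.

Let $Z$ be the set of literals of load more than $1/(4k(\Gamma+1))$. We show that $Z$ splits into few chains and meets every small backdoor set.

*$Z$ splits into few chains.* Send flow $y_D$ along both arcs of each binary clause $D$. The inflow at $l$ is $\sum_{D\ni l}y_D$, and the outflow at $l$ equals the inflow at $\neg l$. Hence the outflow at $l$ exceeds the inflow by at most $\omega(l)+|r_{\mathrm{var}(l)}|$.

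Let $A$ be a set of literals none of which is reachable from another. Let $U$ be the set of literals with a nonempty path to $A$. Then $U\cap A=\emptyset$, no arc enters $U$ from outside, and every arc into $A$ starts in $U$. So the total inflow at $A$ is at most $\sum_{l\in U}\omega(l)+2\sum_x|r_x|$.

It follows that the total load of $A$ is at most $\Gamma+1$. If $A\subseteq Z$, this gives $|A|\le4k(\Gamma+1)^2$. By Dilworth's theorem, $Z$ splits into that many chains, which can be found by bipartite matching. We return these chains.

*$Z$ meets every small backdoor set.* Let $B$ be a strong QHORN-backdoor set with $|B|\le k$. For $x\in B$, put $\tau(x)=1$ if $z_x\ge0$, and $\tau(x)=0$ otherwise. Let $\rho$ be a certificate of $F[\tau]$, extended by zeros.

Call an active clause $C$ *marked* if $g_C(l)\ge1$ for some literal $l$ over $B$. Every literal that $\tau$ makes true has $s(z(l))=1$. So an unmarked active clause $C$ is not satisfied by $\tau$, and its set $T_C$ contains no literal over $B$. Hence $\rho(T_C)\ge1$, and at most one literal of $C$ has value $-1$ under $\rho$. This gives $g_C(\rho)\ge2-1=1$.

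A marked clause has $g_C(\rho)\ge-\Gamma$. A binary clause $D$ has $\rho(D)\ge0$ if it avoids $B$, and $\rho(D)\ge-1$ otherwise.

Let $\Lambda$ be the total load of the literals over $B$. It is at least the sum of $\xi_C$ over the marked clauses plus the sum of $y_D$ over the binary clauses that meet $B$. Therefore
$$\frac12>\sum_xr_x\rho_x=\sum_C\xi_Cg_C(\rho)+\sum_Dy_D\rho(D)\ge1-(\Gamma+1)\Lambda.$$
Thus $\Lambda>1/(2(\Gamma+1))$, and one of the at most $2k$ literals over $B$ belongs to $Z$. ∎

*Proof of Theorem 2.* By Lemma 7 we may assume that $F$ is reduced. Its binary clauses are then satisfiable, because its implication digraph is acyclic. If $k=0$ we give up, which is correct by Lemma 1.

For $k\ge1$, consider each chain $l_1,\dots,l_q$ from Lemma 8. Its variables are distinct, since $F$ is reduced. Let $\alpha_i^+$ make $l_i,\dots,l_q$ true, and let $\alpha_i^-$ make $l_1,\dots,l_i$ false. For each $i$, every model of $F$ extends $\alpha_i^+$ or $\alpha_i^-$.

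Call $i$ *good* if the recursive call on $(F[\alpha_i^+],k-1)$ refutes. If $1$ is good, binary search finds a good $i$ such that $i=q$ or $i+1$ is not good. If the call on $(F[\alpha_i^-],k-1)$ also refutes, we refute $F$. This is sound.

Suppose that $F$ is unsatisfiable and has a backdoor set $B$ of size at most $k$. Then some chain has a literal $l_j$ over $B$. By induction, all indices up to $j$ are good, so the search returns some $i\ge j$. Now $\alpha_i^-$ assigns a variable of $B$, and the last call refutes as well.

Each call makes $O(k\log^3|F|)$ recursive calls, which gives the running time. ∎

Theorems 1 and 2, with Lemmas 1 and 2, yield our main result.

**Theorem 3.** *There is a deterministic algorithm that, given a CNF formula $F$ and integers $k$ and $t$, runs in time $f(k,t)|F|^{O(1)}$ for a computable $f$. It either decides whether $F$ is satisfiable, or correctly reports that $F$ has no strong $(\mathrm{QHORN}\cup\mathcal W_t)$-backdoor set of size at most $k$.*

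A backdoor set into a subclass of $\mathcal H_t$ is also a backdoor set into $\mathcal H_t$. Trying $k=0,1,2,\dots$ therefore gives the following.

**Corollary 1.** *Let $\mathcal C$ be a union of some of the classes Horn, anti-Horn, 2CNF, renamable Horn, q-Horn, and $\mathcal W_t$ for a fixed $t$. Then SAT is FPT parameterized by the size of a smallest strong $\mathcal C$-backdoor set.*

## 5 Backdoors of Small Width

Let $P$ be the primal graph of $F$, and let $X\subseteq\mathrm{var}(F)$. The *torso* of $X$ is the graph on $X$ in which two variables are adjacent if $P$ has a path between them with no inner vertex in $X$.

For a component $K$ of $P-X$, let $N(K)\subseteq X$ be its neighbourhood, and let $F_K$ consist of the clauses that contain a variable of $K$. We call $X$ a *componentwise $\mathcal C$-backdoor set* if $N(K)$ is a strong $\mathcal C$-backdoor set of $F_K$ for every $K$. Its *width* is the treewidth of its torso.

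Every strong $\mathcal H_t$-backdoor set is a componentwise one. So this notion includes both backdoor size and the backdoor treewidth of [12].

**Theorem 4.** *There is a deterministic algorithm that, given $F$, $k$, and $t$, runs in time $f(k,t)|F|^{O(1)}$ for a computable $f$. It either decides whether $F$ is satisfiable, or correctly reports that $F$ has no componentwise $\mathcal H_t$-backdoor set of width at most $k$.*

We use dynamic programming over a tree decomposition whose bags cannot be split by small separators. In each bag only a bounded part of $X$ matters, so the refuter for small backdoor sets applies.

A set $W$ of vertices is *$(q,j)$-unbreakable* if every separation $(A,A')$ of order at most $j$ has $|A\cap W|\le q$ or $|A'\cap W|\le q$. In a rooted tree decomposition, the *adhesion* $A_s$ of a node $s$ is the intersection of its bag with that of its parent; it is empty at the root. The *interior* $I_s$ is the union of the bags in the subtree of $s$, minus $A_s$.

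**Proposition 1** (Cygan et al. [8]). *Given a graph and $j\ge1$, one can compute in time FPT in $j$ a rooted tree decomposition with the following properties. All adhesions have size at most $j$, and all bags are $((j+1)^5,j)$-unbreakable. Whenever $A_s\ne\emptyset$, the set $I_s$ is connected and has neighbourhood $A_s$.*

*Proof of Theorem 4.* Formulas with a componentwise $\mathcal H_t$-backdoor set of width at most $k$ are closed under assignments. Indeed, after an assignment the torso is a subgraph of the old one, and each component lies within an old component. By Lemma 2, it suffices to give a sound algorithm that refutes the unsatisfiable ones.

Apply Proposition 1 to $P$ with $j=k+1$. Put $q=(k+2)^5$ and $k'=3q+(k+2)^2$. Assign each clause to the topmost node whose bag contains all its variables. Let $F_s$ consist of the clauses assigned to the subtree of $s$. For a non-root node $c$, every clause of $F_c$ contains a variable of $I_c$.

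*The algorithm.* Working bottom-up, we try to refute $F_s[\alpha]$ for every node $s$ and every assignment $\alpha$ of $A_s$, and we record the results. For this we call the following procedure $\mathrm{Solve}_s(\alpha,r)$ with $r=k'$. In general its argument $\alpha$ assigns a subset of the bag of $s$. A child $c$ of $s$ is *closed* if $A_c\subseteq\mathrm{dom}(\alpha)$, and *open* otherwise.

1. If $F_c[\alpha]$ is recorded as refuted for a closed child $c$, refute.
2. Take the clauses assigned to $s$ and the clauses of $F_c$ for all open children $c$. Let $F'$ be the result of applying $\alpha$ to them. Run the refuter for $\mathcal H_t$ on $(F',k')$, and refute if it does.
3. For each of the two classes QHORN and $\mathcal W_t$, pick an open child $c$ with $F_c[\alpha]$ outside the class, if there is one. Let $S$ consist of the unassigned variables in the adhesions of the picked children. If $r>0$, $S\neq\emptyset$, and $\mathrm{Solve}_s(\alpha\cup\gamma,r-1)$ refutes for all $\gamma:S\to\{0,1\}$, refute.

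If no step refutes, the procedure gives up. It is sound. Since $|S|\le2(k+1)$, it runs in FPT time.

*The structure of a bag.* Let $X$ be a componentwise $\mathcal H_t$-backdoor set of width at most $k$, and let $W$ be the bag of $s$. We claim that there is a set $K$, either empty or a component of $P-X$, with $|W\setminus K|\le3q$.

If $|W|\le3q$, take $K=\emptyset$. Otherwise take a tree decomposition of the torso of width at most $k$. For each component $K$, attach a leaf with bag $K\cup N(K)$ to a bag that contains the clique $N(K)$. This gives a tree decomposition of $P$. It has a node such that each branch at the node contains at most $|W|/2$ vertices of $W$ outside the node's bag.

If this node belongs to the decomposition of the torso, its bag has at most $k+1$ vertices. Grouping the branches then gives a separation of order at most $k+1$ with at least $|W|/3>q$ vertices of $W$ on each side. This contradicts unbreakability.

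So the node is a leaf with bag $K\cup N(K)$, and this bag contains at least $|W|/2>q$ vertices of $W$. As $|N(K)|\le k+1$, unbreakability gives $|W\setminus K|\le q$. This proves the claim.

Let $Y$ be the union of $W\setminus K$, $N(K)$, and the adhesions of the at most $k+1$ children whose interiors meet $N(K)$. Then $|Y|\le k'$. Call a child $c$ *outer* if $A_c\subseteq Y$, and *inner* otherwise.

For an inner child $c$, the set $I_c$ is connected, avoids $N(K)$, and has a neighbour in $K$. Hence $I_c\subseteq K$ and $F_c\subseteq F_K$. Also, every clause assigned to $s$ either belongs to $F_K$ or has all its variables in $Y$.

*Completeness.* Assume that the recorded results for the children are complete. We show by induction on $r$ that $\mathrm{Solve}_s(\alpha,r)$ refutes whenever $F_s[\alpha]$ is unsatisfiable and $|Y\setminus\mathrm{dom}(\alpha)|\le r$.

If Step 1 does not refute, the formulas $F_c[\alpha]$ of the closed children are satisfiable. They share no variable with each other or with $F'$. So $F'$ is unsatisfiable.

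Call one of the two classes *possible* if it contains $F_K[\tau]$ for some assignment $\tau$ of $N(K)$ consistent with $\alpha$.

Suppose first that Step 3 picks a child $c$ for a possible class. We show that $A_c$ contains an unassigned variable of $Y$. This is clear if $c$ is outer, because $c$ is open. Let $c$ be inner, and let $\tau$ witness that the class is possible. If $\alpha$ assigned all of $A_c\cap N(K)$, then $F_c[\alpha]=F_c[\tau][\alpha]$ would lie in the class, contrary to the choice of $c$. So $S$ meets $Y\setminus\mathrm{dom}(\alpha)$, and Step 3 refutes by induction.

In the remaining case, $F_c[\alpha]$ lies in every possible class for every open child $c$. Let $\tau$ be any assignment of $Y\setminus\mathrm{dom}(\alpha)$. Then $F_K[\alpha\cup\tau]$ lies in some possible class. The formula $F'[\tau]$ is a variable-disjoint union of:

- a subformula of $F_K[\alpha\cup\tau]$;
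- the formulas $F_c[\alpha\cup\tau]$ for the open outer children $c$;
- perhaps the empty clause.

Hence $F'[\tau]$ lies in the same class. So $Y\setminus\mathrm{dom}(\alpha)$ is a strong $\mathcal H_t$-backdoor set of $F'$, and Step 2 refutes.

At the root we have $F_s=F$, which completes the proof. ∎

## 6 Hardness of Backdoor Detection

For $\mathcal W_t$ alone, one can find an approximately smallest strong backdoor set and then evaluate it [16]. We show that this route is closed for mixed classes. The reduction adapts that of [13, Theorem 5].

**Theorem 5.** *Let $t\ge1$ and $\mathrm{HORN}\subseteq\mathcal C\subseteq\mathrm{QHORN}$. Deciding whether a formula has a strong $(\mathcal C\cup\mathcal W_t)$-backdoor set of size at most $k$ is W[2]-hard in $k$. Unless FPT = W[1], there is no computable $g$ for which an FPT algorithm finds such a set of size at most $g(k)$ whenever one of size at most $k$ exists.*

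*Proof.* Let $\mathcal Q$ be a nonempty family of nonempty subsets of $U$. Replacing every element by three copies preserves the minimum size of a hitting set, so we may assume that every $Q\in\mathcal Q$ has at least three elements.

The formula $F$ contains the positive clause $U$. For each $Q\in\mathcal Q$ and $1\le i\le t+1$, it also contains the clause
$$\{\neg u:u\in Q\}\cup\{\neg y_{Q,1},\dots,\neg y_{Q,t+1},\neg d_{Q,i}\}.$$

Let $X$ be a hitting set. An assignment of $X$ that sets some variable to $1$ leaves a Horn formula. The all-zero assignment leaves a single clause, which lies in $\mathcal W_1$. So $X$ is a backdoor set.

Conversely, let $B$ be a backdoor set, and suppose that it misses all variables in the clauses of some $Q$. The all-zero assignment of $B$ leaves these clauses intact, so the resulting incidence graph contains $K_{t+1,t+1}$. It also leaves a clause that contains three variables of $Q$ positively. These three variables occur together negatively in another clause, so no certificate exists. This is a contradiction.

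Hence replacing each variable $y_{Q,i}$ or $d_{Q,i}$ of $B$ by an element of $Q$ gives a hitting set of size at most $|B|$. The theorem follows from the W[2]-hardness of Hitting Set [11] and the FPT-inapproximability of its special case Dominating Set [6]. ∎

## 7 Comparison to Homogeneous Backdoors

The gain from mixing is unbounded, even against homogeneous backdoor sets measured by width.

**Proposition 2.** *The formula $F_n$ of Section 1 has a strong $(\mathrm{HORN}\cup\mathcal W_2)$-backdoor set of size 1. Every componentwise QHORN-backdoor set of $F_n$ has width at least $n-1$. Every componentwise $\mathcal W_t$-backdoor set has width at least $n-t-1$.*

*Proof.* The formula $F_n[x=1]$ is Horn. Every block of the incidence graph of $F_n[x=0]$ is an edge or a $K_{2,3}$. This proves the first statement.

Let $X$ be a componentwise QHORN-backdoor set. For each $i$, it contains one of $a_i,b_i,c_i$. Otherwise these variables lie in one component, and the all-zero assignment of its neighbours leaves them positive in one clause and negative in another. Choose one such variable of $X$ for each $i$, preferring $a_i$. The chosen variables form a clique in the torso.

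Let $X$ be a componentwise $\mathcal W_t$-backdoor set. If it contains at least $n-t$ of the $y_i$, they form a clique in the torso. Otherwise $t+1$ of the $y_i$ lie in one component. Then $X$ contains at least $n-t$ of the $d_i$, since otherwise the all-one assignment leaves a $K_{t+1,t+1}$. These $d_i$ form a clique in the torso, through any $y_i\notin X$. ∎

Proposition 2 also applies to all unions of Horn, anti-Horn, and 2CNF, since they are subclasses of QHORN.

## 8 Summary

We have shown that q-Horn formulas and formulas of bounded incidence treewidth can be combined in one heterogeneous base class without losing the fixed-parameter tractability of SAT. This holds when the backdoor set is measured by its size (Theorem 3) and by its width (Theorem 4). It holds although small backdoor sets into the combined class are hard to find, even approximately (Theorem 5). The composition step (Theorem 1) applies to every local class that is closed under assignments and has a refuter.

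The results have limits. Our bounds on the parameter dependence are far from practical. The 0-valid and 1-valid classes of [13] are not covered, because they are not closed under assignments. We also leave open whether the results extend to backdoor depth into $\mathcal H_t$, and whether treewidth can be replaced by a dense structural measure such as signed clique-width.
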